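# Exact feasibility of sampled recourse for stochastic optimization problems with mixed expectation and per-scenario constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a recourse that may randomize and draw finitely many scenarios can satisfy expectation equalities exactly, without knowing the distribution. Recourse sets are compact and costs lie in $[0,1]$; no convexity is needed. If the second-stage problem stays feasible within a known total variation distance of the true distribution, a weighted sample average approximation of random size is exactly feasible and asymptotically optimal. If the constraint function has Euclidean norm at most one and a known feasibility margin $r$, exact feasibility and accuracy $\epsilon$ take $O(r^{-2}(\epsilon^{-2}+\log(1/\delta)))$ scenarios with probability $1-\delta$, for any number of constraints. This order is optimal.

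*Key words:* Sample average approximation, expectation constraints, exact feasibility, Bernoulli factory

## 1. Introduction

Many planning models impose some constraints in every scenario and others only on average. Following Anitescu and Birge [1], we call them stochastic optimization problems with mixed expectation and per-scenario constraints (SOESC). The operator of an electricity market, for example, must balance the network in each outcome $\omega$. It also wants forward prices to equal expected spot prices, because any difference offers traders an expected profit. Matching capital to an expected loss and steering the mean of a controlled state [9] lead to constraints of the same form, $E[\psi(x,y(\omega),\omega)]=0$. Here $x$ is the first-stage decision and $y(\omega)$ is the recourse.

Convergence of sample average approximation (SAA) is well understood for per-scenario constraints [16] and for expectation inequalities [17], which can be tightened to protect feasibility. An equality leaves no room for tightening, and the convergence result of [9] relaxes it instead. For SOESC, convergence of the first-stage solution is proved in [1] for a finite event space, under a strengthened second-order condition and the assumption that the sampled problems are solvable. These results on equalities guarantee the true constraint only in the limit.

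We ask whether sampling can produce a recourse that satisfies the true equality with no error at all. We allow the recourse, once $\omega$ is revealed, to draw a random finite number of further scenarios. Expectations include those draws. For compact recourse sets, bounded costs and a general event space, we prove the following.

- If the second-stage problem stays feasible under total variation perturbations of a known size, a weighted SAA is solvable with probability one, unbiased, exactly feasible and asymptotically optimal. It uses $N$ equal weights except with exponentially small probability (Theorem 1).
- For bounded constraints with a known margin, exact feasibility needs only per-scenario Lagrangian minimizations (Theorem 2). In the Euclidean norm, the number of scenarios is dimension free and of optimal order (Theorem 3).
- For bounded constraints and a total variation compact family of equivalent distributions, we determine exactly when such a recourse exists (Theorem 4).

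These theorems concern a fixed $x$. Corollary 1 adds the choice of $x$, assuming continuity and a margin at an optimal $x$.

The closest earlier work is on Bernoulli factories, which turn coins of unknown bias into a coin whose bias is a prescribed function of theirs [8, 11, 15]. They have been used to obtain exact incentive constraints in mechanism design [4] and to sample a vertex of a polytope with a given unknown mean [13]. For the latter task, Paes Leme and Niazadeh [14] obtain polynomially many tosses when the mean is away from the boundary. That task is the case $\psi=y-\omega$, with a fixed recourse set and no objective. In SOESC, the available decisions and their effects depend arbitrarily on the scenario, so the set of attainable means is itself unknown.

## 2. Formulating SOESC over sampling policies

The problem of [1] is

$$\begin{array}{rl}\min\limits_{x\in K_x,\;y(\omega)\in K_y}&E[\phi(x,y(\omega),\omega)]\\ \text{s.t.}&E[\psi(x,y(\omega),\omega)]=0,\\ &\Gamma(x,y(\omega),\omega)=0\quad\forall\omega\in\Omega,\end{array}\tag{1}$$

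where $\psi$ takes values in $\mathbb R^p$. Until Corollary 1 we fix $x$ and omit it. Put $Y(\omega)=\{y\in K_y:\Gamma(y,\omega)=0\}$.

**Assumption** $\Omega$ is a standard Borel space. The sets $Y(\omega)$ are nonempty, compact and measurable in $\omega$. The functions $\phi,\psi$ are continuous in $y$ and measurable in $\omega$, and $0\le\phi\le1$ on $Y(\omega)$.

**Notation** A *law* is a probability measure on $\Omega$ under which $\max_{y\in Y(\omega)}|\psi(y,\omega)|$ is integrable. The true law is $P$, and $d(P,Q)=\sup_B|P(B)-Q(B)|$. The Euclidean norm is $|\cdot|$. Minimizers are selected measurably, and $c,C$ are positive absolute constants.

A *recourse* is a probability kernel $\pi(dy|\omega)$ concentrated on $Y(\omega)$. A law $Q$ is *feasible* if some recourse has $E\psi=0$ under $Q$, and $v(Q)$ is the infimum of $E\phi$ over such recourses. Thus $v(P)$ is at most the value of (1) at $x$. The two are equal for convex problems and, by Lyapunov's theorem, for atomless $P$.

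Let $h(u,\omega)=\max_{y\in Y(\omega)}u^T\psi(y,\omega)$. Every feasible $Q$ satisfies

$$\int h(u,\omega)\,Q(d\omega)\ge0\quad\forall u\in\mathbb R^p.\tag{2}$$

For finitely supported $Q$ the converse holds by separation.

**Definition** A *sampling policy* receives the realized scenario $\omega$, draws independent scenarios from $P$ and auxiliary random numbers, and returns $y\in Y(\omega)$. It has no other access to $P$. Its number of scenario draws is $T$, and its *cost* is $E\phi(y,\omega)$. It is *exact* for $P$ if it stops with probability one (w.p. 1) and $E\psi(y,\omega)=0$.

**Definition** A law $\mu$ has *depth* $\theta$ if there is a set $A$ with $\mu(A)=1$ such that every law $Q$ with $Q(A)=1$ and $d(Q,\mu)\le\theta$ is feasible.

We use two alternative conditions. In the second, $\|\cdot\|$ is a norm on $\mathbb R^p$ with dual norm $\|\cdot\|_*$.

**[A1]** $P$ has depth $\theta\in(0,1]$.

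**[A2]** $\|\psi(y,\omega)\|\le1$ for all $\omega$ and $y\in Y(\omega)$, and $Eh(u,\omega)\ge r\|u\|_*$ for all $u$, where $r\in(0,1]$.

Condition [A2] says that the closure of the convex set of attainable values of $E\psi$ contains the ball of radius $r$. It implies [A1] with $\theta=r/3$, since $0$ stays interior to that set after such a perturbation. Condition [A1] needs neither a bound on $\psi$ nor an interior point.

## 3. Exactness of a weighted sample average approximation

We first show that sampling nearly preserves depth. The functions $h(u,\cdot)$ need not form a Vapnik–Chervonenkis class, so we use sample compression [10] through Helly's theorem, as in the scenario approach [3].

**Lemma 1.** *Let $\mu$ have depth $\theta\in(0,1]$, and let $n\ge2$ and $m\ge2/\theta$ be integers. Let $\nu$ be the empirical law of $n$ independent draws from $\mu$. If $\mu$ is the empirical law of a finite list, the draws may instead be made without replacement. Then $\nu$ has depth $\theta-2/m$ with probability at least $1-n^{4p}e^{-n/(4m^2)}$.*

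**Proof** We may assume $n\ge\max(3m^2,4pm)$, since otherwise the bound is vacuous. Put

$$\gamma=1/m,\qquad\theta'=\theta-2\gamma,\qquad G=\{0,\gamma,2\gamma,\dots,m\},\qquad f_u=(1+h(u,\cdot))_+.$$

Each $f_u(\omega)$ is convex and continuous in $u$. Call a list of $p$ pairs $(i,t)$, with $1\le i\le n$ and $t\in G\cup\{\infty\}$, a *code*. If its inequalities $f_u(\omega_i)\le t$ are consistent, the code determines their solution $\hat u$ of least Euclidean norm. Consider the event that all $\omega_i$ lie in $A$ and

$$\mu\{f_{\hat u}>s\}\le\nu\{f_{\hat u}>s\}+\gamma\quad\text{for all consistent codes and all }s\in G.\tag{3}$$

Fix a code and $s$, and condition on the draws named in the code. This fixes $B=\{f_{\hat u}>s\}$. At least $n/2$ draws remain. Their frequency of $B$ has mean at least $\mu(B)-p/n$, and it exceeds $\nu(B)$ by at most $p/n$. Since $2p/n\le\gamma/2$, a violation requires this frequency to fall $\gamma/2$ below its mean. By Hoeffding's inequality, which also holds without replacement [7], this has probability at most $e^{-n\gamma^2/4}$. There are at most $(n(m^2+2))^p(m^2+1)\le n^{4p}$ choices, so the event has the stated probability.

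On this event, suppose that a law $\nu'$ on the sample points, with $d(\nu',\nu)\le\theta'$, is infeasible. Then $\int h(u,\cdot)\,d\nu'<0$ for some $u$. Scale $u$ so that $\min_ih(u,\omega_i)=-1$, attained at $i_0$. Then $f_u(\omega_{i_0})=0$ and $\int f_u\,d\nu'<1$. The nonincreasing function

$$F(s)=(\nu\{f_u>s\}-\theta')_+\le\nu'\{f_u>s\}$$

therefore satisfies $\int_0^\infty F<1$. In particular, $F(m)<\gamma$.

Round each $f_u(\omega_i)$ up to $t_i\in G\cup\{\infty\}$, and let $\hat u$ be the least-norm solution of all $n$ inequalities $f_{\hat u}(\omega_i)\le t_i$. Their solution sets and the open ball of radius $|\hat u|$ about $0$ have empty intersection. By Helly's theorem, so do the ball and at most $p$ of these sets. Hence $\hat u$ is determined by a code.

For $s\in G$ we have $\nu\{f_{\hat u}>s\}\le\nu\{f_u>s\}$, so (3) gives

$$(\mu\{f_{\hat u}>s\}-\theta)_+\le(F(s)-\gamma)_+\le(1-\gamma)F(s).$$

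The left side is nonincreasing in $s$ and vanishes at $s=m$. Consequently,

$$\int_0^\infty(\mu\{f_{\hat u}>s\}-\theta)_+\,ds\le\gamma(1-\gamma)\sum_{s\in G}F(s)\le\gamma+(1-\gamma)\int_0^\infty F<1.$$

Form $Q$ from $\mu$ by moving the mass $\theta$ on which $f_{\hat u}$ is largest to the point $\omega_{i_0}$, where $f_{\hat u}=0$. The leftmost integral above equals $\int f_{\hat u}\,dQ$. Thus $\int h(\hat u,\cdot)\,dQ<0$. But $Q(A)=1$ and $d(Q,\mu)\le\theta$, so $Q$ is feasible, contradicting (2). □

Under [A1], let $v_\Delta(P)$ be the supremum of $v(Q)$ over laws with $Q(A)=1$ and $d(Q,P)\le\Delta$.

**Lemma 2.** *Under* [A1], *$v_\Delta(P)\to v(P)$ as $\Delta\downarrow0$.*

**Proof** Let $M$ be the joint distribution of $(\omega,y)$ under $P$ and a recourse with $E\psi=0$. Let $L$ be the smallest subspace containing $\psi$ $M$-almost surely. For a unit vector $u\in L$, the variable $u^T\psi$ has mean zero and is not almost surely zero. By compactness there is $c_0>0$ with $\int(u^T\psi)_+\,dM\ge2c_0$ for all such $u$.

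Fix $t\in(0,1)$ and put $\eta=\theta t/4$. For $Q$ as in the definition of $v_\Delta$, let $g\le1$ be the density of $P\wedge Q$ with respect to $P$. Then $\int(1-g)\,dP\le\Delta$. For small enough $\Delta\le\eta$, we have $\int|\psi|(1-g)\,dM\le c_0\eta$ for every such $Q$. In particular, $|\int\psi g\,dM|\le c_0\eta$.

The compact convex set $\{\int\psi kg\,dM:0\le k(\omega,y)\le1\}\subset L$ has support function at least $c_0$ on the unit sphere of $L$. It therefore contains $\eta^{-1}\int\psi g\,dM$. For the corresponding $k$, the measure $M'=(1-\eta k)gM$ satisfies $\int\psi\,dM'=0$. Its $\omega$-marginal $P'$ is at most $P\wedge Q$ and has mass at least $1-2\eta$.

The remainder $Q-(1-t)P'$ has mass at most $t+2\eta$ and dominates $tP'$. After normalization, its distance from $P$ is at most

$$1-\frac{t(1-2\eta)}{t+2\eta}\le\frac{4\eta}t=\theta,$$

so it is feasible. Combining a feasible recourse for it with $(1-t)M'$ gives $v(Q)\le\int\phi\,dM+2t$. Since $M$ and $t$ are arbitrary and $v_\Delta(P)\ge v(P)$, the claim follows. □

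For a list $S=(\omega_1,\dots,\omega_n)$ and weights $a_i>0$, the weighted SAA is

$$\min\ \sum_ia_i\int\phi(y,\omega_i)\,\pi_i(dy)\quad\text{s.t.}\quad\sum_ia_i\int\psi(y,\omega_i)\,\pi_i(dy)=0,\tag{4}$$

where $\pi_i$ is a probability measure on $Y(\omega_i)$. By compactness, it has a solution whenever it is feasible.

We hide the realized scenario among simulated ones, as in the replica construction of [6], and enlarge the sample whenever (4) is infeasible. Enlarging the sample destroys the symmetry among its entries. We compensate by weighting each entry by the conditional probability that it is the realized one, as in Blackwell's sequential estimator [2]. A random starting size will ensure termination.

Let $n_k=8^kN$, and let $\beta_k>0$, $k\ge0$, sum to one. For lists of length $n_k$, define weights $a_k(S,i)$ recursively, and call $S$ *rejected* if (4) is infeasible with these weights:

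$$a_0(S,i)=\beta_0,\qquad a_{k+1}(S,i)=\beta_{k+1}+\operatorname*{avg}_{S'\ni i}\ a_k(S',i)\,\mathbf 1\{S'\text{ rejected}\}.\tag{5}$$

The average is over the sublists of length $n_k$ that contain entry $i$. By induction, the weights are equivariant under permutations and $0<a_k\le\beta_0+\dots+\beta_k\le1$.

The *weighted SAA policy* has three steps.

1. Set $\omega_1=\omega$, and draw $k_0$ with $\Pr(k_0=k)=\beta_k$.
2. For $k=k_0,k_0+1,\dots$, complete $S_k=(\omega_1,\dots,\omega_{n_k})$ by independent draws. Stop at the first list that is not rejected.
3. Shuffle that list uniformly and solve (4). Draw $y$ from the measure assigned to the realized entry.

Let $\hat\mu$ be the law obtained by normalizing the final weights.

**Lemma 3.** *If this policy stops w.p. 1 under $P$, then it is exact for $P$, its cost is $Ev(\hat\mu)$, and $E\hat\mu(B)=P(B)$ for every measurable $B$.*

**Proof** Let $I_k$ be the event that level $k$ is tested. Let $\mathcal G_k$ consist of the events determined by $(\omega_i)_{i\ge1}$ that are invariant under permutations of $\omega_2,\dots,\omega_{n_k}$. We claim that

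$$\Pr(I_k\mid\mathcal G_k)=a_k(S_k,1).$$

This holds for $k=0$. The event $I_{k+1}$ is the disjoint union of $\{k_0=k+1\}$ and $I_k\cap\{S_k\text{ rejected}\}$. Conditioning first on $\mathcal G_k$ and then on $\mathcal G_{k+1}\subset\mathcal G_k$ gives (5), which proves the claim.

Let $f$ be $\psi$, $\phi$ or $\mathbf 1_B(\omega)$. Let $f_i$ be $\int f(y,\omega_i)\,\pi_i(dy)$, averaged over the shuffle. Put $\bar f=\sum_i a_k(S_k,i)f_i/\sum_i a_k(S_k,i)$, and let $\chi$ indicate that $S_k$ is not rejected. Both $\bar f$ and $\chi$ are symmetric in $S_k$. By the claim and exchangeability,

$$\begin{aligned}E[f(y,\omega);\text{stop at }k]&=E[\chi\,a_k(S_k,1)f_1]=E\Big[\frac{\chi}{n_k}\sum_ia_k(S_k,i)f_i\Big]\\&=E[\chi\,a_k(S_k,1)\bar f]=E[\bar f;\text{stop at }k].\end{aligned}$$

Sum over $k$ by dominated convergence. In the three cases, $\bar f$ equals $0$, $v(\hat\mu)$ and $\hat\mu(B)$. □

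**Theorem 1.** *Let $\theta\in(0,1]$, and let $N\ge2$ satisfy $N\ge3000\,p\,\theta^{-2}\log N$. There are $\beta_k$, depending only on $N$ and $\theta$, such that the following hold for every $P$ satisfying* [A1].

*(a) The weighted SAA policy is exact, and $E\hat\mu=P$.*

*(b) It stops with $N$ equally weighted scenarios with probability at least $1-e^{-\theta^2N/1300}$, and $ET\le N$.*

*(c) Its cost is at most $v_{\Delta_N}(P)+2/N$, where $\Delta_N=14\sqrt{p\log N/N}$. Hence the cost tends to $v(P)$ as $N\to\infty$.*

**Proof** Put

$$m=\lceil8/\theta\rceil\le9/\theta,\qquad\alpha=e^{-N/(8m^2)},\qquad\theta_k=\theta(1-2^{-k-1}).$$

The hypothesis gives $N\ge36pm^2\log N$, $N\ge2000/\theta^2$ and $\alpha\le N^{-4}$. Set $\beta_{k+1}=(2/\theta)\alpha^{2^k}$ for $k\ge0$. These numbers sum to less than one, and $\beta_0$ is the remainder.

Apply Lemma 1 with $n_k$ and $2^km$ in place of $n$ and $m$. The loss of depth is at most $\theta2^{-k-2}=\theta_{k+1}-\theta_k$. Since $\log n_k\le2^k\log N$, the failure probability is at most

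$$n_k^{4p}e^{-2^kN/(4m^2)}\le\alpha^{2^k}.\tag{6}$$

We claim that *no list of length $n_k$ whose empirical law has depth $\theta_k$ is rejected*. For $k=0$ this holds because the weights are equal. Suppose it holds for $k$, and let $S$ have length $n_{k+1}$ and depth $\theta_{k+1}$. By (6), a uniformly chosen sublist of length $n_k$ is rejected with probability at most $\alpha^{2^k}$. Averaging (5) over $i$ and using $a_k\le1$ gives

$$\frac1{n_{k+1}}\sum_i\big(a_{k+1}(S,i)-\beta_{k+1}\big)\le\alpha^{2^k}=\frac\theta2\,\beta_{k+1}.$$

The normalized weights are thus a mixture of the empirical law of $S$ and another law on $S$, and the latter has share at most $\theta/2\le\theta_{k+1}$. This mixture is feasible, which proves the claim.

Now apply (6) to independent draws from $P$. By the claim,

$$\Pr(\text{the policy goes beyond level }k)\le\Pr(k_0>k)+\alpha^{2^k}\le(4/\theta)\alpha^{2^k}.$$

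The policy therefore stops w.p. 1, and Lemma 3 gives (a). For $k=0$ the bound is at most $\alpha^{1/2}\le\min(e^{-\theta^2N/1300},1/N)$. The final list has $T+1$ entries, and its expected length is at most

$$N+\sum_{k\ge0}n_{k+1}(4/\theta)\alpha^{k+1}\le N+64N\alpha/\theta\le N+1.$$

This proves (b).

For (c), let $j=\lfloor\sqrt{N/(36p\log N)}\rfloor\ge8$, so that $2/j\le\Delta_N\le\theta$. Take $b\in(v_{\Delta_N}(P),2]$. Add a recourse variable $s\in[0,2]$ and the constraint $E[\phi+s-b]=0$. For this enlarged problem, $P$ has depth $\Delta_N$. By Lemma 1, the empirical law of $S_0$ is feasible for it, and so has value at most $b$, except with probability at most

$$N^{4(p+1)}e^{-N/(4j^2)}\le N^{4-5p}\le1/N.$$

Hence $Ev(\hat\mu)\le b+2/N$. Let $b$ decrease to $v_{\Delta_N}(P)$ and use Lemma 2. □

Theorem 1 bounds the sample size but not the running time, since the weights (5) are expensive beyond level 0. The next section avoids them.

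## 4. Exact solution of the mixed nonlinear equation – optimization problem

In [1], the recourse minimizes a partial Lagrangian, and its multiplier must solve a nonlinear equation. That equation may have no solution. We solve it on average, using a random multiplier.

Call $\|\cdot\|$ *$\kappa$-smooth* if the gradient $J$ of $\frac12\|\cdot\|^2$ exists and

$$\|q+z\|^2\le\|q\|^2+2J(q)^Tz+\kappa\|z\|^2\quad\forall q,z.\tag{7}$$

Then $\|J(q)\|_*=\|q\|$ and $\kappa\ge1$. The Euclidean norm has $\kappa=1$, and the $\ell_s$ norm with $s\ge2$ has $\kappa=s-1$.

We use the following theorem of Nacu and Peres [11, Theorem 1]. From a coin of unknown bias $s\in[0,1/4]$ one can simulate a coin of bias $2s$, and the probability of needing more than $t$ tosses is at most $Ce^{-ct}$, uniformly in $s$. Such coins are used in [5] to sample stationary distributions. Our construction combines them with the classical Monte Carlo devices of splitting and Russian roulette.

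**Lemma 4.** *Let the norm be $\kappa$-smooth and $r\in(0,1]$. Let $z(q,\omega)\in\mathbb R^p$ be measurable, with*

$$\|z\|\le3/2,\qquad E\,J(q)^Tz(q,\omega)\le-(r/2)\|q\|\quad\forall q.$$

*There is a procedure, using $P$ only through draws, that returns a random vector $\hat q$ with $Ez(\hat q,\omega)=0$ for an independent $\omega$. It evaluates $z$ once per draw, and $\Pr(T>t\kappa/r^2)\le Ce^{-ct}$.*

**Proof** Put $g(q)=Ez(q,\omega)$, $R=96\kappa/r$ and $\ell=R^2/(3\kappa)$. A *run* starts at $q_0=q$ with $\|q\|\le R$. At time $t$ it *escapes* if $\|q_t\|\ge32R$. Otherwise it *halts* with probability $1/(\ell+1)$, and with the remaining probability it moves to $q_{t+1}=q_t+z(q_t,\omega_{t+1})$, using a fresh draw. Let $q_\tau$ be its final position, so that $\|q_\tau\|\le33R$.

Define $H(q,B)=\Pr(\text{halt},\,q_\tau\in B)$. At each position a move is $\ell$ times as likely as a halt, so the expected number of moves made from $B$ is $\ell H(q,B)$. Summing expected increments, and using (7) for the second relation, gives

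$$Eq_\tau-q=\ell\int g(q')\,H(q,dq'),\tag{8}$$

$$E\|q_\tau\|^2+r\ell\,E[\|q_\tau\|;\text{halt}]\le R^2+3\kappa\ell=2R^2.$$

It follows that $E[\|q_\tau\|;\text{halt}]$ and $E[\|q_\tau\|;\text{escape}]$ are each at most $R/16$, and that $\Pr(\text{escape})\le1/512$.

Define the kernel

$$W(q,B)=E\Big[\frac{\|q_\tau\|}R\,\mathbf 1\Big\{q_\tau\ne0,\ \frac{Rq_\tau}{\|q_\tau\|}\in B\Big\}\Big].$$

It has mass at most $1/8$ and first moment $Eq_\tau$. Let $\sigma_k=W^k(0,\cdot)$ and $\sigma=\sum_{k\ge0}\sigma_kH$. The measure $\sigma$ is finite, and its mass is at least $1/2$. By (8),

$$\ell\int g\,d\sigma=\sum_{k\ge0}\Big(\int q\,d\sigma_{k+1}-\int q\,d\sigma_k\Big)=0,$$

because $\sigma_0$ is concentrated at $0$ and $\|\int q\,d\sigma_k\|\le8^{-k}R$. It remains to sample from the normalization of $\sigma$.

We first simulate a step of the subprobability kernel $2W$. A *trial* from $q$ makes a run. It then declares a success with value $Rq_\tau/\|q_\tau\|$ with probability $\|q_\tau\|/(64R)$, a blank success with probability $1/512$, and otherwise a failure. Its total success probability $s$ lies in $[1/512,1/256]$. Seven nested applications of the Nacu–Peres theorem turn independent trials into a coin of bias $128s$.

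Toss this coin. On heads, make fresh trials until the first success, and take its value. On tails or on a blank, the step fails. The step yields a value in $B$ with probability

$$128s\cdot\frac{W(q,B)/64}{s}=2W(q,B).$$

An *attempt* draws $k\ge0$ with probability $2^{-k-1}$ and makes $k$ such steps from $0$. If none fails, it makes one more run and outputs the final position if that run halts. The output has distribution $\sigma/2$, whose mass is at least $1/4$. Repeat attempts until there is an output, and call it $\hat q$.

The length of a run is dominated by a geometric variable with mean $\ell=3072\kappa/r^2$. Conditionally on the past, every other loop above has a repetition count with an exponential tail and absolute constants. Such tails survive nesting. Indeed, suppose that a count $n$ has tail $Ce^{-ck}$ and that the successive loop costs satisfy $E[e^{cX_i}\mid\text{past}]\le C$. Then

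$$\Pr(X_1+\dots+X_n>t)\le Ce^{-ck}+C^ke^{-ct},$$

and we may take $k$ to be a small multiple of $t$. The nesting depth is fixed, so measuring costs in units of $\ell$ proves the bound on $T$. □

**Theorem 2.** *Let the norm be $\kappa$-smooth, and let $r,\epsilon\in(0,1]$. There is a sampling policy that, for every $P$ satisfying* [A2], *is exact and has cost at most $v(P)+\epsilon$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$T\le\frac{C\kappa}{r^2}\Big(\frac1{\epsilon^2}+\log\frac1\delta\Big).$$

*For each draw, and for the realized scenario, the policy solves one problem of the form $\min_{y\in Y(\omega)}(\phi+\lambda^T\psi)$ or $\min_{y\in Y(\omega)}\lambda^T\psi$.*

**Proof** Denote minimizers of these two problems by $\tilde y(\lambda,\omega)$ and $y^\circ(\lambda,\omega)$. For $\|b\|\le r/2$, condition [A2] shows that

$$z(q,\omega)=\psi(y^\circ(J(q),\omega),\omega)-b$$

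satisfies the hypotheses of Lemma 4. Returning $y^\circ(J(\hat q),\omega)$ therefore gives a policy $\Pi_b$ with $E\psi=b$.

We use these policies to correct a stochastic dual ascent. Let $N=\lceil36\kappa/(r\epsilon)^2\rceil$ and $\eta=\epsilon/\kappa$. A *pass* starts at $q_0=0$. At time $t$ it draws a scenario, evaluates $\phi$ and $\psi$ at $\tilde y(\eta J(q_t),\cdot)$ in that scenario to obtain $\phi_t$ and $\psi_t$, and sets $q_{t+1}=q_t+\psi_t$. It ends at the first time $\tau$ with $\tau=N$ or $\|q_\tau\|>rN/2-1$. Put $w=2\|q_\tau\|/(rN)$. Then $w\le1$, and $w\ge1/2$ if $\tau<N$.

The policy makes two independent passes, the second marked by primes, and then chooses between two branches.

- With probability $w'$, it applies $\Pi_b$ with $b=-(1-w)q'_{\tau'}/(Nw')$. Note that $\|b\|\le r/2$.
- Otherwise it draws $t$ uniformly from $\{0,\dots,N-1\}$. It returns $\tilde y(\eta J(q_t),\omega)$ if $t<\tau$, and applies $\Pi_0$ if $t\ge\tau$.

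The second branch is chosen with probability $1-Ew$, independently of the first pass. The pair $(q_t,\mathbf 1\{t<\tau\})$ is independent both of $\omega$ and of the scenario drawn at time $t$. This branch therefore contributes

$$(1-Ew)\,\frac1N E\sum_{t<\tau}\psi_t=(1-Ew)\frac{Eq_\tau}N$$

to $E\psi$. The first branch contributes $E[w'b]=-(1-Ew)Eq_\tau/N$. Hence the policy is exact.

For the cost we use the drift-plus-penalty argument [12]. By weak duality, the conditional mean of $\phi_t+\eta J(q_t)^T\psi_t$ given the past is at most $v(P)$. Summing (7) gives

$$E\sum_{t<\tau}\phi_t+\frac\eta2E\|q_\tau\|^2\le N\Big(v(P)+\frac\epsilon2\Big).$$

Some $\Pi_b$ is applied with probability at most $Ew+\Pr(\tau<N)\le3Ew$. The cost is therefore at most $N^{-1}E\sum_{t<\tau}\phi_t+3Ew$. Moreover,

$$3Nw=\frac{6\|q_\tau\|}r\le\frac\eta2\|q_\tau\|^2+\frac{18}{\eta r^2}\le\frac\eta2\|q_\tau\|^2+\frac{N\epsilon}2.$$

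So the cost is at most $v(P)+\epsilon$. Finally, $T$ is at most $2N$ plus the draws of one application of Lemma 4. □

If [A2] holds for the maximum norm, then $\psi/e$ satisfies it with margin $r/e$ for the $\ell_s$ norm with $s=2+\log p$. Thus $p$ separately bounded constraints cost only a factor $O(1+\log p)$.

## 5. Limits of the theory and application to the first stage

The dependence of Theorem 2 on $r$, $\epsilon$ and $\delta$ is optimal, even with one constraint and two scenarios.

**Theorem 3.** *For $r,\epsilon\in(0,1/8]$ there is a problem with $p=1$ and $\Omega=\{-1,1\}$ that has the following property. Suppose that, for every $P$ satisfying* [A2], *a policy is exact, has cost at most $v(P)+\epsilon$, and has $\Pr(T>t)\le\delta\le1/4$, where $t$ is an integer. Then*

$$t+1\ge c\,r^{-2}\big(\epsilon^{-2}+\log(1/\delta)\big).$$

**Proof** Take $Y=\{-1,-4\epsilon,4\epsilon,1\}$, $\phi=\mathbf 1\{|y|=1\}$ and $\psi=\omega/2-2ry$. Let $P_s$ be the law with $E\omega=4rs$. It satisfies [A2] when $|s|\le1/2$, and exactness means $E_sy=s$.

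At $s=\pm4\epsilon$ the optimal value is zero, so $\Pr(|y|=1)\le\epsilon$. Since $y\le4\epsilon\operatorname{sign}y+\mathbf 1\{y=1\}$, we get $\Pr(y<0)\le1/8$ at $s=4\epsilon$. Symmetrically, $\Pr(y>0)\le1/8$ at $s=-4\epsilon$. The probabilities of $\{y>0,\,T\le t\}$ under these two laws thus differ by at least $1/2$. This event involves at most $t+1$ scenarios, each contributing relative entropy at most $3(16r\epsilon)^2$. Pinsker's inequality gives

$$t+1\ge1/(1536\,r^2\epsilon^2).\tag{9}$$

Next, $F(s)=E_s[y\,\mathbf 1\{T\le t\}]$ is a polynomial of the form

$$F(s)=\sum_{\xi\in\{\pm1\}^{t+1}}b_\xi\prod_i\frac{1+4rs\xi_i}2,\qquad|b_\xi|\le1.$$

For complex $s$, the Cauchy–Schwarz inequality gives

$$|F(s)|\le\Big(\frac{|1+4rs|+|1-4rs|}2\Big)^{t+1}\le e^{8r^2|s|^2(t+1)}.$$

Let $G(s)=F(s)-s$. Then $|G|\le\delta$ on $[-1/2,1/2]$. Also $|G(2)|\ge1$, because $P_2$ is a law and $|y|\le1$.

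Apply Hadamard's three-circles theorem to $G((\zeta+\zeta^{-1})/4)$ with radii $1$, $\zeta_0=4+\sqrt{15}$ and $\zeta_0^2$. The inner circle maps to $[-1/2,1/2]$, the point $\zeta_0$ maps to $2$, and the outer circle maps into $|s|\le16$. Hence

$$1\le17\,\delta\,e^{2048r^2(t+1)}.\tag{10}$$

Since $\epsilon^{-2}\ge64>2\log17$, inequalities (9) and (10) prove the claim. □

The proof of (10) did not use the cost. Hence no bounded sample size gives exactness in general, and the exponent $\theta^2N$ in Theorem 1(b) has the best possible order.

Some form of margin is also necessary.

**Theorem 4.** *Let $|\psi|\le1$. Let $\mathcal P$ be a nonempty family of mutually absolutely continuous laws that is compact in total variation. The following are equivalent.*

*(i) One sampling policy is exact for every $P\in\mathcal P$.*

*(ii) There are measurable nonempty compact sets $Y'(\omega)\subset Y(\omega)$, a subspace $L$ and $r>0$ such that, for every $P\in\mathcal P$, the values of $E\psi$ attainable with recourse in $Y'$ lie in $L$ and include the ball of radius $r$ about $0$ in $L$.*

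**Proof** Given (ii), apply Theorem 2 to $Y'$ and the orthogonal projection of $\psi$ onto $L$. If $L=\{0\}$, any selection of $Y'$ is exact.

Given (i), let $\pi_P(\cdot|\omega)$ be the distribution of the output. Each event $\{T=t,\,y\in B\}$ involves finitely many draws, and finite products of the laws in $\mathcal P$ are equivalent. The measures $\pi_P(\cdot|\omega)$ therefore have the same null sets, and hence a common support $Y'(\omega)$. On the null set where they vanish, put $Y'=Y$.

Let $L^\perp$ consist of those $u$ for which $u^T\psi(\cdot,\omega)$ is constant on $Y'(\omega)$ for almost every $\omega$. For such $u$, every recourse in $Y'$ has the same mean of $u^T\psi$ as the given policy, namely zero. So all attainable means lie in $L$.

For a unit vector $u\in L$, the function $u^T\psi$ is nonconstant on $Y'(\omega)$ with positive probability. There its maximum strictly exceeds its mean under $\pi_P$. Thus $E_P\max_{y\in Y'(\omega)}u^T\psi>0$. This quantity is continuous in $(P,u)$, so by compactness it is at least some $2r>0$. The attainable set is convex, so (ii) follows. □

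We now restore $x\in K_x$. Write $v(x)$ for the value $v(P)$ at $x$, which is $+\infty$ if $P$ is infeasible there. Define

$$D(x,\lambda,\omega)=\min_{y\in Y(x,\omega)}(\phi+\lambda^T\psi),$$

$$V(x)=\max_{\|\lambda\|_*\le1/r}ED(x,\lambda,\omega),\qquad\rho(x)=\min_{\|u\|_*=1}Eh(x,u,\omega).$$

Let $V^N$ and $\rho^N$ be the versions with expectations replaced by averages over $N$ independent scenarios.

**Corollary 1.** *Let $K_x$ be compact and the norm $\kappa$-smooth. Suppose that the standing assumption and $\|\psi\|\le1$ hold at every $x$, that $D$ and $h$ are continuous in $x$, and that $v$ has a minimizer $x^*$ with $\rho(x^*)>2r$. Let $x^N$ minimize $V^N$ subject to $\rho^N(x)\ge2r$. Then, w.p. 1:*

*(a) For all large $N$, $x^N$ exists, and the policy of Theorem 2 at $x^N$, run with fresh draws, is exact and has cost at most $v(x^N)+\epsilon$.*

*(b) $v(x^N)\to v(x^*)$, and every accumulation point of $x^N$ minimizes $v$.*

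**Proof** The functions $D$ and $h$ are Lipschitz in the multiplier, and so are jointly continuous and bounded on the compact sets in question. By the uniform law of large numbers [16, Theorem 7.48], $V^N\to V$ and $\rho^N\to\rho$ uniformly w.p. 1, and the limits are continuous. For large $N$, therefore, $\rho^N(x^*)\ge2r$ and $\rho(x^N)\ge r$. This gives (a).

If $\rho(x)\ge r$, the attainable pairs $(E\phi,E\psi)$ form a convex set, and $0$ is interior to its projection on the constraint coordinates. So there is a multiplier $\lambda$ with $v(x)=ED(x,\lambda,\omega)$. It satisfies $0\le v(x)\le1-r\|\lambda\|_*$, and hence $v(x)=V(x)$. Now $V^N(x^N)\le V^N(x^*)$ and uniform convergence give (b). □

## 6. Conclusions and future work

Under [A1], a randomized recourse can satisfy the expectation equalities of SOESC exactly from finitely many samples. The event space may be infinite, no second-order condition is needed, and solvability of the sampled problem is proved rather than assumed. Under [A2], the same is possible with per-scenario minimizations, and in the Euclidean norm their number has optimal order.

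Two restrictions should be kept in mind. Exactness refers to the average over the policy's own draws, not to a frozen sample. Also, [A1] and [A2] require the recourse alone to restore feasibility. Our results therefore do not cover the cases in [1] where only a change of $x$ can do so.

It remains open whether Theorem 1 has an efficient implementation under [A1] alone. Another question is how the optimal sample size grows with the horizon when conditional expectation constraints are imposed at every stage.

## References

[1] M. Anitescu and J. R. Birge, *Convergence of stochastic average approximation for stochastic optimization problems with mixed expectation and per-scenario constraints*, Preprint ANL/MCS P1562-1108, 2008.

[2] D. Blackwell, *Conditional expectation and unbiased sequential estimation*, Annals of Mathematical Statistics, 18 (1947), pp. 105–110.

[3] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Mathematical Programming, 102 (2005), pp. 25–46.

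[4] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh, *Bernoulli factories and black-box reductions in mechanism design*, arXiv:1703.04143, 2017.

[5] J. M. Flegal and R. Herbei, *Exact sampling for intractable probability distributions via a Bernoulli factory*, Electronic Journal of Statistics, 6 (2012), pp. 10–37.

[6] J. Hartline, R. Kleinberg, and A. Malekian, *Bayesian incentive compatibility via matchings*, in ACM–SIAM Symposium on Discrete Algorithms, 2011.

[7] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association, 58 (1963), pp. 13–30.

[8] M. S. Keane and G. L. O'Brien, *A Bernoulli factory*, ACM Transactions on Modeling and Computer Simulation, 4 (1994), pp. 213–219.

[9] T. Lew, R. Bonalli, and M. Pavone, *Sample average approximation for stochastic programming with equality constraints*, arXiv:2206.09963, 2022.

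[10] N. Littlestone and M. Warmuth, *Relating data compression and learnability*, Technical report, University of California, Santa Cruz, 1986.

[11] Ş. Nacu and Y. Peres, *Fast simulation of new coins from old*, Annals of Applied Probability, 15 (2005), pp. 93–115.

[12] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

[13] R. Niazadeh, R. Paes Leme, and J. Schneider, *Combinatorial Bernoulli factories*, arXiv:2011.03865, 2020.

[14] R. Paes Leme and R. Niazadeh, *Combinatorial Bernoulli factories with polynomially many coins*, arXiv:2611.17223, 2026.

[15] R. Paes Leme and J. Schneider, *Multiparameter Bernoulli factories*, arXiv:2202.07216, 2022.

[16] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[17] W. Wang and S. Ahmed, *Sample average approximation of expected value constrained stochastic programs*, Operations Research Letters, 36 (2008), pp. 515–519.
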